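# The Exact Price of Constraints in High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local constrained Bayesian optimization is known to approach Karush–Kuhn–Tucker (KKT) points under a regularity condition. Such a guarantee does not say how good these points are, or whether a global method would find better ones. We determine the best attainable value when the objective and $m\approx\alpha d$ equality constraints are independent samples from the RBF prior in dimension $d$, with $0<\alpha<1$. To leading order it is $-E(\alpha)\sqrt d$, where

$$E(\alpha)=\exp\int_0^1\frac{1-2\alpha w+\alpha w^2}{1+w-2\alpha w^2}\,dw .$$

A single-loop local method with a growing penalty reaches this value with $\mathcal O(d)$ noisy evaluations and needs no regularity condition. No algorithm improves on it with $d^{2-\delta}$ noiseless evaluations and unlimited computation. The same penalty schedule traces the entire optimal trade-off between objective value and constraint violation.

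## 1 Introduction

Constrained Bayesian optimization (CBO) minimizes an expensive black-box function subject to black-box constraints, using Gaussian process (GP) models for both (Gardner et al., 2014). Guarantees for global search deteriorate exponentially with the dimension, which has motivated local methods (Müller et al., 2021; Eriksson & Poloczek, 2021). Wu et al. (2023) identified two questions about these methods: how quickly they converge, and how good their solutions are. They studied the second question experimentally, without constraints.

Jing et al. (2026) addressed the first question with constraints. Their method, LCBO, takes one gradient step per iteration on a quadratic penalty of increasing weight. Under a global regularity condition, they bound its KKT residual polynomially in the dimension. Their experiments suggest more: local penalty descent finds better feasible points than global methods, and a growing penalty is a good way to find them. However, a bound on the KKT residual cannot establish either statement.

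We prove sharp versions of both for a method of this type, when the number of constraints is proportional to the dimension. Our contributions are as follows.

- We give an explicit penalty schedule and a local algorithm that reaches a nearly feasible point of value $-(E(\alpha)-\varepsilon)\sqrt d$ with $\mathcal O(d)$ noisy evaluations.
- We prove a matching lower bound for every adaptive algorithm with $d^{2-\delta}$ evaluations. It covers all acquisition functions, trust regions and restart rules.
- We determine the optimal value for every penalty weight. For shifted constraints we also find the threshold beyond which feasible points cannot be found within this budget.

Formally, we consider

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad c(x)=b,$$

where $c$ has $m$ components and $b\in\mathbb R^m$ is given. Jing et al. (2026) analyze the case $b=0$. One *evaluation* returns $F(x)=(f(x),c(x))$ plus independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma$ fixed.

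**Remark 1.1.** Infeasible points may be evaluated. Our algorithm uses this freedom: it lowers the objective while far from feasibility and removes the violation gradually.

## 2 Related Work

**Constrained and local Bayesian optimization.** Global CBO methods use feasibility-weighted acquisition functions (Gardner et al., 2014) or penalties (Lu & Paulson, 2022). The theory of local methods concerns stationarity (Wu et al., 2023; Jing et al., 2026) or regret relative to a local minimum under gradient dominance (von Rohr et al., 2026). These results do not identify the value reached or compare it with that of other algorithms.

**Optimization of random functions.** Subag (2021) introduced orthogonal increments for optimizing spherical spin glasses, and El Alaoui et al. (2021) used incremental message passing. Our algorithm borrows from both. Its analysis uses Gaussian conditioning, as in Benning & Döring (2026).

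The closest results are those of Montanari & Subag (2023, 2026). They characterize, by a differential equation, the least-squares residual reachable for random polynomial equations on a sphere. Using the method of Huang & Sellke (2021), they prove its optimality among algorithms that are Lipschitz in the coefficients. Our problem has an objective as well as equations, on a possibly unbounded domain. Our lower bound restricts only the number of queries, so it also applies to discontinuous procedures such as maximizing an acquisition function. Neither class of algorithms contains the other.

**Proof techniques.** We adapt Gaussian smoothing from the study of random tensors (Latała, 2006; Aden-Ali, 2025) and random characteristics from random matrix theory (von Soosten & Warzel, 2019).

## 3 Preliminaries

### 3.1 Query Model

**Definition 3.1 (Query algorithm).** An *$n$-query algorithm* adaptively selects at most $n$ continuous linear functionals on the reproducing kernel Hilbert space (RKHS) of the prior. It observes their exact values on all $m+1$ components of $F$ and outputs a point $\hat x\in\mathbb R^d$. It may use randomness and unlimited computation.

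Function values and partial derivatives at any point are such functionals. Since an algorithm can add noise to its own observations, this model includes noisy evaluations.

### 3.2 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nabla F$ for the $(m+1)\times d$ Jacobian, and $B_R$ for the centered ball of radius $R$. A superscript $c$ selects the $m$ constraint rows. The notation $\tilde{\mathcal O}$ hides powers of $\log d$, and "whp" means with probability tending to one as $d\to\infty$. Constants $C$ never depend on $d$. We normalize by

$$\bar F=(\bar f,\bar c)=F/\sqrt d,\qquad \bar b=b/\sqrt d,\qquad Q_\rho=\bar f+\tfrac\rho2\|\bar c\|^2 .$$

**Definition 3.2 (Schedule).** For $w\in(0,1]$, let $p(w)=1+w-2\alpha w^2>0$ and

$$g=w^2\exp\Big(-2\int_0^w\frac{1-2\alpha v+\alpha v^2}{p(v)}dv\Big),\qquad S=\exp\Big(-\int_0^w\frac{1+2\alpha v^2}{p(v)}dv\Big),$$

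$$A=\frac{wS}{g},\qquad \tau=(1-w)S,\qquad \nu=\frac{1-\alpha w}{A},\qquad L=\frac{1-\alpha w^2}{gA^2}.$$

By Lemma A.1, $g$ increases from $0$ to $g_*=E(\alpha)^{-2}<1$. We regard all these quantities as functions of $g$.

**Definition 3.3 (Frontier).** For $g\in(0,g_*)$, let

$$a(g)=\frac{1-\tau}{\sqrt g},\quad r(g)=\tau\sqrt{\frac{L-1}{g}},\quad \rho(g)=\frac{\sqrt g}{\tau},\quad Q^*(g)=-a+\frac\rho2r^2=\frac{\tau(1+L)-2}{2\sqrt g}.$$

The weight $\rho(g)$ increases from $0$ to $\infty$, and $(a,r)\to(E(\alpha),0)$ as $g\to g_*$.

## 4 Proposed Algorithm

Algorithm 1 keeps the single-loop structure of LCBO. The **local exploration** phase estimates the constraints and the Jacobian. The **local exploitation** phase takes one normalized step.

The step differs from that of LCBO in three ways. It is orthogonal to earlier steps. It follows the newly revealed part of the penalty gradient, obtained by subtracting the GP prediction $B_k$ from the measured Jacobian. It also uses a Gauss–Newton preconditioner.

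> **Algorithm 1: Local search with the optimal penalty schedule**
>
> **Input:** $0<g_0<\bar g<g_*$, iteration count $K$, difference width $s$, repetition count $N$.
>
> **Initialization:** $x_0=0$, $h=K^{-1}\log(\bar g/g_0)$, $g_k=g_0e^{kh}$, $\rho_k=\rho(g_k)$, $\gamma_k=\nu(g_k)/\sqrt{g_k}$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. *Local exploration.* Evaluate $N$ times at $x_k$ and at each $x_k\pm se_i$. Use averages and central differences to form estimates $\hat c_k$ of $\bar c(x_k)$ and $\hat J_k$ of $\nabla\bar F(x_k)$.
> 2. *Local exploitation.* Let $P_k$ project onto $\{x_1,\dots,x_k\}^\perp$. If $k=0$, draw $v_0\sim\mathcal N(0,I)$. Otherwise set $B_k=e^{-h/2}\hat J_{k-1}P_k$ and
> $$v_k=\big(\gamma_kI+\rho_kB_k^{c\top}B_k^c\big)^{-1}(\hat J_kP_k-B_k)^\top\begin{pmatrix}1\\ \rho_k\hat c_k\end{pmatrix}.$$
> 3. Set $x_{k+1}=x_k-\sqrt h\,v_k/\|v_k\|$.

To satisfy the constraints to a fixed absolute tolerance, we append one random, nearly tangential step and a Newton iteration with a frozen Jacobian. Appendix A.5 specifies this correction.

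## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Prior).** The functions $f,c_1,\dots,c_m$ are independent centered GPs on $\mathbb R^d$ with kernel $e^{-\|x-x'\|^2/2}$, and $m/d\to\alpha\in(0,1)$.

**Assumption 5.2 (Domain).** The set $\mathcal X$ contains $[-s_0,s_0]^d$ for some fixed $s_0>0$.

After translation and rescaling, this covers the unit cube with any fixed lengthscale. We assume no constraint qualification.

### 5.2 Main Results

Both assumptions are in force throughout. The proofs are in Appendix A.

**Theorem 5.3 (Attainability).** For every $\bar g\in(0,g_*)$ and $\varepsilon>0$, there are $g_0,K,s,N$, independent of $d$, with the following property. Whp, Algorithm 1 evaluates only points of $\mathcal X$, and

$$|\bar f(x_k)+a(g_k)|+\big|\|\bar c(x_k)\|-r(g_k)\big|\le\varepsilon$$

for all $k\le K$ with $g_k\ge\min(\varepsilon,\bar g)$. It uses $KN(2d+1)$ evaluations.

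**Theorem 5.4 (Optimality).** Fix $\bar g\in(0,g_*)$ and $\varepsilon,\delta>0$. The output of any $d^{2-\delta}$-query algorithm satisfies

$$Q_{\rho(\bar g)}(\hat x)\ge Q^*(\bar g)-\varepsilon\qquad\text{whp}.$$

Thus, after a short start-up, a single run is nearly optimal for every penalty weight through which it passes. Letting the weight grow gives the result for hard constraints.

**Corollary 5.5 (The price of constraints).** Suppose $\|b\|/\sqrt d\to\beta<\infty$.

(i) If $\beta<E(\alpha)$, then for every $\varepsilon>0$, $\mathcal O(d)$ noisy evaluations in $\mathcal X$ suffice to find, whp, a point $\hat x\in\mathcal X$ with

$$\|c(\hat x)-b\|\le\varepsilon,\qquad f(\hat x)\le-\Big(\sqrt{E(\alpha)^2-\beta^2}-\varepsilon\Big)\sqrt d,\qquad \min_\lambda\|\nabla f(\hat x)+\nabla c(\hat x)^\top\lambda\|^2\le\varepsilon d .$$

(ii) There is $C=C(\alpha,\beta)$ such that, for all $\eta\in(0,\frac12)$ and $\delta>0$, every $d^{2-\delta}$-query algorithm satisfies

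$$\mathbb P\Big(\|c(\hat x)-b\|\le\eta\sqrt d\ \text{ and }\ f(\hat x)^2+\|b\|^2\ge(E(\alpha)+C\eta)^2d\Big)\to0 .$$

In particular, if $\beta>E(\alpha)$, no such algorithm finds even a nearly feasible point.

**Remark 5.6 (Size of the constant).** The integral defining $E$ is elementary.

| $\alpha$ | $\to0$ | $1/2$ | $\to1$ |
|---|---|---|---|
| $E(\alpha)$ | $2$ | $e^{-1/2}\big(\frac{1+\sqrt5}{2}\big)^{\sqrt5}\approx1.779$ | $3^{3/4}e^{-1/2}\approx1.383$ |

A heuristic count of the $d-m$ free directions would suggest $2\sqrt{1-\alpha}$, which vanishes as $\alpha\to1$. In fact, about 69% of the value at $\alpha=0$ remains attainable in that limit.

**Remark 5.7 (Budget).** A linear budget is necessary in (i), because (A.13) gives $f(\hat x)^2\le(1+o(1))n$ whp as $n\to\infty$. For comparison, the stationarity bound of Jing et al. (2026) contains the term $\sigma m^{13/6}d^{7/6}n^{-1/6}$, where $n$ counts scalar observations. For $m\propto d$, it reaches $\varepsilon d$ after about $d^{13}$ evaluations. Their result also covers a Matérn kernel and gives an explicit rate in $n$, which ours does not.

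The proof of Theorem 5.4 has two parts. First, with $d^{2-\delta}$ queries, the posterior mean at the output can be replaced by an affine function, at the cost of revealing $o(d)$ bits about the output. The slope of this function can be learned only as fast as the output is localized. Second, a Lyapunov function bounds what any strategy can achieve in this affine model.

## 6 Conclusion

For the RBF prior with proportionally many equality constraints, a local method with a growing penalty and a linear budget is asymptotically optimal among all methods with $d^{2-\delta}$ evaluations. The results are asymptotic, we have not optimized the dependence on $\varepsilon$, and we report no experiments. Other kernels, inequality constraints and budgets of order $d^2$ or more remain open.

## A Proofs of the Main Theorems and Corollary

### A.1 Properties of the Schedule and the Gaussian Process

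**Lemma A.1.** The map $w\mapsto g$ is increasing. With primes denoting $d/dg$,

$$\tau'=-A,\qquad L'=\alpha/S^2,\qquad \nu'>0,\qquad (\tau L)'=-\nu/g .$$

As $g\to0$, we have $\tau=1-\mathcal O(\sqrt g)$, $L=1+\mathcal O(g)$ and $\nu\sim\sqrt g$. As $g\to g_*$, we have $\tau\asymp g_*-g$ and $Q^*=-E(\alpha)+\mathcal O(\tau)$.

*Proof.* Differentiating Definition 3.2 in $w$ gives

$$\frac{d\log g}{dw}=\frac{2(1-\alpha w^3)}{wp},\qquad \frac{d\log A}{dw}=-\frac{1+2\alpha w^2}{wp},\qquad \frac{d\tau}{dw}=-\frac{2S(1-\alpha w^3)}{p},$$

$$\frac{d\log L}{dw}=\frac{2\alpha w(1-\alpha w^3)}{p(1-\alpha w^2)},\qquad \frac{d\log\nu}{dw}=\frac{1-\alpha+\alpha(1-w)^2}{wp(1-\alpha w)} .$$

Dividing by $dg/dw$ proves the first three relations. The fourth follows from $gAL-\alpha g\tau/S^2=(1-\alpha w)/A$. The asymptotics follow from $g\sim w^2$ at $w=0$ and smoothness at $w=1$. ∎

**Lemma A.2.** Let $M\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,g/d)$ entries. For $g<g_*$, put $\Gamma=(\nu I+M^\top M/\tau)^{-1}$. Then, in probability,

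$$\tfrac1d\operatorname{tr}\Gamma\to A,\qquad \tfrac1d\operatorname{tr}\Gamma^2\to\frac1{gL},\qquad \tfrac1d\|M\Gamma\|_F^2\to\frac{\alpha\tau^2}{S^2L}.$$

Let $\Psi(g,\zeta)=\lim\frac1d\mathbb E\log\det(\zeta I+MM^\top)$ for $\zeta>0$. Then $\Psi(g,\zeta)\le\alpha\log(\zeta+g)$. Along the curve $\zeta(g)=\tau\nu$,

$$\zeta\partial_\zeta\Psi=\alpha(1-w),\qquad \frac{d}{dg}\Psi(g,\zeta(g))=\alpha(1-w)\frac{\nu'}{\nu}. \tag{A.1}$$

*Proof.* By the theorem of Marchenko & Pastur (1967), for any $\nu,\tau>0$ the first limit is the unique positive solution $x$ of

$$1/x=\nu+\alpha g/(\tau+gx).$$

The value $x=A$ solves this equation because $\tau+gA=S$. Differentiating the equation in $\nu$ gives the second limit, $A^2/(1-\alpha w^2)$. The third follows from $\Gamma M^\top M\Gamma=\tau(\Gamma-\nu\Gamma^2)$.

The bound on $\Psi$ is Jensen's inequality. Along the curve, $g\partial_g\Psi=1-\nu A=\alpha w$, and homogeneity gives $g\partial_g\Psi+\zeta\partial_\zeta\Psi=\alpha$. Now (A.1) follows from $(1-w)\tau'/\tau=-w/g$. ∎

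**Lemma A.3 (Smoothness).** For $R\ge1$ and $s\in(0,1)$, the following hold on $B_R$ with probability at least $1-e^{-d}$. The norms of $\bar F$ and $\nabla\bar F$ are at most $CR$. The Jacobian $\nabla\bar F$ is $CR$-Lipschitz. The matrix of central differences of width $s$ is within $CRs^2$ of $\nabla\bar F$.

*Proof.* After multiplication by $\sqrt d$, each quantity is bounded by the supremum of a Gaussian process indexed by $x\in B_R$ and at most three unit vectors. The spectral measure of the kernel is the law of $\omega\sim\mathcal N(0,I)$. Hence directional derivatives of order at most three have bounded variance, and the processes for $F$, $\nabla F$ and $\nabla^2F$ are bounded and $C$-Lipschitz in $L^2$.

The difference error in a direction $v$ has spectral multiplier $i\sum_jv_j(\sin(s\omega_j)/s-\omega_j)$. Its terms are independent and centered, so its $L^4$ norm is at most $Cs^2\|v\|$. This process is therefore bounded by $Cs^2$ and $Cs^2$-Lipschitz in $L^2$. The Sudakov–Fernique and Borell–TIS inequalities finish the proof. ∎

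**Lemma A.4 (Fresh randomness).** Let $x_0=0$ and $U_k=\operatorname{span}(x_1,\dots,x_k)$, and let $P_k$ project onto $U_k^\perp$. Suppose each step $y_k=x_{k+1}-x_k\in U_k^\perp$ has deterministic squared length $h_k$. Suppose also that it is determined by external randomness and the restriction of $(F,\nabla F)$ to $U_k$. Put

$$g_k=g_0e^{\|x_k\|^2},\qquad F_k=\sqrt{g_k}\,\bar F(x_k),\qquad J_k=\sqrt{g_k}\,\nabla\bar F(x_k)P_k.$$

Then

$$F_{k+1}=F_k+J_ky_k+\xi_{k+1},\qquad J_{k+1}=(J_k+\Delta_{k+1})P_{k+1}.$$

Here $\xi_{k+1}$ and $\Delta_{k+1}$ are independent of each other and of the past. Their entries are independent centered Gaussians of variances $g_k(e^{h_k}-1-h_k)/d$ and $(g_{k+1}-g_k)/d$, respectively. In particular, $J_k=GP_k$ for a matrix $G$ with independent $\mathcal N(0,g_k/d)$ entries.

*Proof.* The components of $H(x)=e^{\|x\|^2/2}F(x)$ have covariance $e^{\langle x,x'\rangle}$. Fix a subspace $U$ and write $x=u+y$ with $u\in U$ and $y\perp U$. The remainder $H(x)-H(u)-\nabla H(u)y$ is independent of $(H,\nabla H)|_U$ and has covariance

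$$e^{\langle u,u'\rangle}\big(e^{\langle y,y'\rangle}-1-\langle y,y'\rangle\big).$$

By successive conditioning, this remains true for $U=U_k$. Evaluate the remainder and its derivatives in directions orthogonal to $U_{k+1}$ at $x_{k+1}$. This gives the stated variances and zero cross-covariances. Finally, extend $\Delta_{k+1}$ to $U_{k+1}$ by independent Gaussians. ∎

### A.2 Proof of Theorem 5.3

**The ideal run.** First give the algorithm exact values and Jacobians. In the notation of Lemma A.4, let $X_k$ be the first component of $F_k$ and let $Y_k=\|F_k^c\|^2$. For $k\ge1$, with the schedule evaluated at $g_k$,

$$v_k=\Gamma P_k\Delta_k^\top u,\qquad u=(1,F_k^c/\tau),$$

where $\Gamma$ is built from $M=J_{k-1}^cP_k$.

Condition on everything that precedes $\Delta_k$, including $\xi_k$. Let $z$ be any bounded vector determined by this information. Write $\Delta g=g_k-g_{k-1}$, and let $\simeq$ mean equality up to a factor $1+\mathcal O(h)$ and an additive error tending to zero in probability. The limits in Lemma A.2 are unaffected by perturbations of bounded rank. Concentration of Gaussian linear and quadratic forms therefore gives

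$$\|v_k\|^2\simeq\frac{\|u\|^2\Delta g}{gL},\qquad z^\top\Delta_kv_k\simeq\langle z,u\rangle A\,\Delta g,$$

$$z^\top J_{k-1}v_k\simeq0,\qquad \|J^c_{k-1}v_k\|^2\simeq\frac{\|u\|^2\alpha\tau^2\Delta g}{S^2L}.$$

Since $h\simeq\Delta g/g$, the step $y_k$ is $-v_k$ multiplied by a factor $\simeq\sqrt L/\|u\|$. Moreover, $\|\Delta_ky_k\|$ and $\|\xi_{k+1}\|$ are $\mathcal O(h)$, and inner products of $\xi_{k+1}$ with earlier bounded vectors vanish in probability.

Take $z=(1,0)$ and $z=(0,F_k^c)$. Up to errors $\mathcal O(h^{3/2})$ per step, $(X_k,Y_k)$ follows the Euler scheme for

$$X'=-A\sqrt{\frac{L}{1+Y/\tau^2}},\qquad Y'=-\frac{2AY}{\tau}\sqrt{\frac{L}{1+Y/\tau^2}}+\frac{\alpha\tau^2}{S^2}. \tag{A.2}$$

The initial value at $g_0$ is $(0,\alpha g_0)$, and the random first step changes it by $\mathcal O(h)$. The right side of (A.2) is Lipschitz on $[g_0,\bar g]$ for bounded $Y\ge0$. Hence the iterates converge to its solution as $d\to\infty$ and then $K\to\infty$.

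By Lemma A.1, $(\tau-1,\tau^2(L-1))$ also solves (A.2). The right side of the $Y$-equation is nonincreasing in $Y$, so the distance between two of its solutions does not grow. Using $\int A\,dg\le1$, we obtain

$$|Y-\tau^2(L-1)|\le Cg_0,\qquad |X-(\tau-1)|\le C\sqrt{g_0}+Cg_0/\tau(\bar g)^2, \tag{A.3}$$

where $C$ depends only on $\alpha$. Taking $g_0$ small proves the claim for the ideal run.

**The noisy run.** Now fix $g_0$ and $K$. Whp, all matrices in the ideal run have bounded norm, and all $\|v_k\|$ are bounded below, uniformly in $d$. Each iteration is therefore Lipschitz in its inputs near the ideal run, with constants independent of $d$.

By Lemma A.3 and the norm bound for Gaussian matrices, the errors in $\hat c_k$ and $\hat J_k$ are whp at most $Cs^2+C\sigma/(s\sqrt N)$. Induction over the $K$ steps shows that suitable constants $s$ and $N$ keep the two runs arbitrarily close.

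The ideal iterates are bounded and rotation invariant in law, so their largest coordinates tend to zero in probability. Hence all evaluations lie in $\mathcal X$ whp. ∎

### A.3 Technical Lemmas

Fix $\bar g\in(0,g_*)$ and, without loss of generality, $\delta<1$. Put

$$\theta=d^{\delta/10},\qquad R^2=20\log d,\qquad j_0=\lceil d\theta^{-3}\rceil .$$

All statements in Sections A.3 and A.4 are for sufficiently large $d$.

**Lemma A.5 (Online clipping).** Given vectors $\ell^0_1,\dots,\ell^0_n$, let $\Sigma_t^0=\sum_{i\le t}\ell_i^0\ell_i^{0\top}$. There are vectors $\ell_t$, depending only on $\ell_1^0,\dots,\ell^0_t$, such that $\Sigma_t=\sum_{i\le t}\ell_i\ell_i^\top$ satisfies $\Sigma_t\preceq\Sigma_t^0$ and $\Sigma_t\preceq\theta^2I$, and

$$\sum_t\|\ell_t-\ell^0_t\|^2\le\sum_{i=1}^d\min(\lambda_i,\lambda_i^3\theta^{-4}).$$

Here $\lambda_i$ are the eigenvalues of $\Sigma_n^0$.

*Proof.* Let $\kappa=\theta^2$ and define

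$$b_t=\ell_t^{0\top}(\kappa+\Sigma^0_{t-1})^{-1}\ell^0_t,\qquad \ell_t=\kappa(\kappa+\Sigma_{t-1}^0)^{-1}\ell_t^0/\sqrt{1+b_t}.$$

The Sherman–Morrison formula telescopes to $\Sigma_t=\kappa\Sigma_t^0(\kappa+\Sigma_t^0)^{-1}$. Since $b/\sqrt{1+b}\ge\log(1+b)$, we also have $\sum_t\langle\ell_t,\ell_t^0\rangle\ge\kappa\log\det(I+\Sigma_n^0/\kappa)$. Thus the total squared error is at most

$$\sum_i\Big(\lambda_i-2\kappa\log\big(1+\tfrac{\lambda_i}\kappa\big)+\frac{\kappa\lambda_i}{\kappa+\lambda_i}\Big)=\sum_i\int_0^{\lambda_i}\frac{u^2\,du}{(\kappa+u)^2},$$

which gives the claim. ∎

**Definition A.6 (Affine model).** Let $W$ be a Brownian motion in $\mathbb R^{m+1}$ for a filtration $(\mathcal F_t)$. For $t=1,\dots,n$, let the affine function $\varphi_t(x)=\varphi_t(0)+\langle\ell_t,x\rangle$ and the point $o_t\in B_R$ be $\mathcal F_{t-1}$-measurable. Extend them to real $t$ by rounding $t$ up, and set

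$$\mu_t(x)=(\mu_t^f(x),\mu^c_t(x))=d^{-1/2}\int_0^t\varphi_u(x)\,dW_u,\qquad \Sigma_t=\int_0^t\ell_u\ell_u^\top du .$$

Let $\Lambda_t$ be the $j_0$-th largest eigenvalue of $\Sigma_t$. We require, surely,

$$\Sigma_n\preceq\theta^2I,\qquad \sum_t\varphi_t(0)^2\le3R^2\theta^2,\qquad \Lambda_n<\bar g. \tag{A.4}$$

A point $x\in B_R$ is *admissible* if $\|x-o_t\|^2\le\log(\bar g/\Lambda_t)$ whenever $\Lambda_t\ge R^{-6}$.

Write $M_t=\nabla\mu_t^c$ and $\Psi_t(\zeta)=\frac1d\log\det(\zeta+M_tM_t^\top)$. The *characteristic* from $\omega>0$ is the solution of

$$\frac{d}{dt}\log\zeta_t=-\frac1d\,\ell_t^\top(\zeta_t+M_t^\top M_t)^{-1}\ell_t,\qquad\zeta_0=\omega. \tag{A.5}$$

Characteristics are nonincreasing and do not cross. The right side of (A.5) is nondecreasing in $\zeta_t$. Hence *the ratio of a larger characteristic to a smaller one is nondecreasing in time*.

Because the $\ell_t$ are chosen adaptively, $M_t$ need not be Gaussian. The next lemma completes it to a matrix whose log-determinant is known.

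**Lemma A.7 (Completion).** Fix $g>0$ and a stopping time $T\le n$ with $\Lambda_T\le g$. The process $(M_t)_{t\le T}$ has a continuation to time $T'=T+d$, again of the form $dM_t=d^{-1/2}dW^c_t\ell_t^\top$, with the following property. For any fixed $\zeta_*,\epsilon>0$, with probability at least $1-e^{-d}$, the characteristic from $\omega=e^{\Psi(g,\zeta_*)/\alpha}$ exists on $[0,T']$ and satisfies

$$|\zeta_{T'}-\zeta_*|\le\epsilon,\qquad \sup_{t\le T'}|\Psi_t(\zeta_t)-\alpha\log\omega|\le\epsilon .$$

*Proof.* Take a $d^{-2}$-net of the projections of rank $j_0$. It can be chosen of size $\exp(\mathcal O(j_0d\log d))=e^{o(d^2)}$. Select an element $P$ with

$$\Sigma_T\preceq\Sigma^P:=(g+d^{-1})I+\theta^2P.$$

Continue with an independent Brownian motion, using the columns of $(\Sigma^P-\Sigma_T)^{1/2}$ as the next $d$ vectors $\ell_t$.

We claim that, for fixed $\zeta,\epsilon'>0$,

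$$\mathbb P\big(|\Psi_{T'}(\zeta)-\Psi(g,\zeta)|>\epsilon'\big)\le e^{-d^2/C}. \tag{A.6}$$

Fix $P$ in the net. Consider the process that follows $M_t$ until $T\wedge\inf\{t:\Sigma_t\not\preceq\Sigma^P\}$ and is then completed to $\Sigma^P$ in the same way. Its terminal quadratic variation is deterministic. Its terminal value therefore has the law of $X(\Sigma^P/d)^{1/2}$, with $X$ a standard Gaussian matrix. This value equals $M_{T'}$ whenever $P$ is selected.

On the event $\|X\|_F\le2d$, removing the term $\theta^2P$ changes the normalized log-determinant by $\mathcal O(j_0\log d/d)=o(1)$. What remains is a $C/d$-Lipschitz function of $X$ in the Frobenius norm. Gaussian concentration and a union bound over $P$ prove (A.6).

Now assume $\epsilon<\zeta_*$, and freeze $\zeta_t$ if it reaches $\zeta_*-\epsilon$. With $G=(\zeta_t+M_tM_t^\top)^{-1}$, Itô's formula gives

$$d\Psi_t(\zeta_t)=\frac{\operatorname{tr}G}{d}\Big(d\zeta_t+\frac{\zeta_t}{d}\ell^\top(\zeta_t+M^\top M)^{-1}\ell\,dt\Big)-\frac{\|GM\ell\|^2}{d^2}dt+\frac{2\langle GM\ell,dW^c\rangle}{d^{3/2}} .$$

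The first term is zero before freezing and nonnegative afterwards. Since $\int\|\ell\|^2dt\le2\theta^2d$, the second term integrates to $\mathcal O(\theta^2/d)$, and the third has quadratic variation $\mathcal O(\theta^2/d^2)$. Outside an event of probability $e^{-2d}$, both contributions are uniformly smaller than any fixed constant.

Freezing would then force $\Psi_{T'}(\zeta_*-\epsilon)\ge\Psi(g,\zeta_*)-\epsilon'$. For small $\epsilon'$ this contradicts (A.6), because $\Psi$ is strictly increasing in $\zeta$. So freezing does not occur, and $\Psi_t(\zeta_t)$ is nearly constant. Applying (A.6) at $\zeta_*+\epsilon$ gives $\zeta_{T'}\le\zeta_*+\epsilon$. ∎

**Lemma A.8 (Initial phase).** Fix a small $g_0>0$ and let $T_0=n\wedge\inf\{t:\Lambda_t\ge g_0\}$. With probability at least $1-\exp(-d\theta^{-2}R^{-9})$, we have $\|\nabla\mu^f_{T_0}\|\le C\sqrt{g_0}$, and every admissible $x$ satisfies

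$$|\mu^f_{T_0}(x)|\le C\sqrt{g_0\log(1/g_0)}.$$

Here $C$ is an absolute constant.

*Proof.* Let $q_j=2^{-j}g_0$ for $0\le j\le J$, where $q_J\in[R^{-6},2R^{-6})$. Put $t_j=n\wedge\inf\{t:\Lambda_t\ge q_j\}$ and $t_{J+1}=0$. The increment of $\mu^f$ over $[t_{j+1},t_j]$ is an affine function. Let $\chi_j$ be its gradient and $\Sigma$ the corresponding increment of $\Sigma_t$. By (A.4), $\operatorname{tr}\Sigma\le d(q_j+\theta^{-1})$.

We use the method of mixtures (see Abbasi-Yadkori et al., 2011). Averaging $\exp(\langle u,\chi_j\rangle-u^\top\Sigma u/2d)$ over $u\sim\mathcal N(0,d\theta^{-2}I)$ gives

$$\mathbb E\exp\Big(\frac{d\|\chi_j\|^2}{4\theta^2}-\frac{\operatorname{tr}\Sigma}{2\theta^2}\Big)\le1.$$

Hence $\|\chi_j\|^2\le3q_j$, except with probability $\exp(-dq_j/8\theta^2)$.

Next evaluate the increment at $o_{t_{j+1}}$, or at $0$ if $j=J$. This is a martingale increment with quadratic variation at most $CR^2\theta^2/d$. Its absolute value is at most $R^{-3}$, except with probability $2\exp(-d/(CR^8\theta^2))$.

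If $j<J$ and the interval is nonempty, an admissible $x$ satisfies $\|x-o_{t_{j+1}}\|^2\le\log(\bar g/q_{j+1})$. Summing over the intervals gives

$$|\mu_{T_0}^f(x)|\le(J+1)R^{-3}+R\sqrt{3q_J}+\sum_{j<J}\sqrt{3q_j\log(\bar g/q_{j+1})}.$$

The first two terms vanish as $d\to\infty$, and the sum has the stated order. Summing $\|\chi_j\|$ gives the gradient bound. ∎

**Lemma A.9 (Value of the affine model).** Fix $\varepsilon\in(0,1)$. With probability at least $1-\exp(-d\theta^{-5/2})$, every admissible $x$ satisfies

$$\mu_n^f(x)+\frac{\|\mu_n^c(x)\|^2}{2(1-\varepsilon)\tau(\bar g)}\ \ge\ \sqrt{\bar g}\,Q^*(\bar g)-\varepsilon .$$

*Proof.* **Step 1: the parameters.** Choose a small $g_0$ and then a fine grid $g_0<g_1<\dots<g_K=\bar g$, all independent of $d$. Let $T_k=n\wedge\inf\{t:\Lambda_t\ge g_k\}$, so that $T_K=n$. Define $\omega_k$ and $\zeta_k^+$ by

$$\alpha\log\omega_k=\Psi(g_k,\zeta(g_k)),\qquad \Psi(g_k,\zeta_k^+)=\alpha\log\omega_{k+1}.$$

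By (A.1), the $\omega_k$ increase, and

$$\log\frac{\zeta_k^+}{\zeta(g_k)}=\log\frac{\nu(g_{k+1})}{\nu(g_k)}+\mathcal O\big((g_{k+1}-g_k)^2\big).$$

Set $\nu_0=0$ and $\nu_1=\nu(g_1)$. For $k\ge1$, choose $\nu_{k+1}/\nu_k$ slightly larger than $\zeta_k^+/\zeta(g_k)$. The $\nu_k$ then increase, and we can arrange that $\nu_k/\nu(g_k)\to1$ uniformly over $k\ge1$ as the grid is refined.

Let $\zeta^k_t$ be the characteristic from $\omega_k$, and put $\tau_t^k=\zeta_t^k/\nu_k$. Apply Lemma A.7 at $T_k$ to both $\zeta^k$ and $\zeta^{k+1}$. At the end of the completion, their ratio is close to $\zeta_k^+/\zeta(g_k)$. Since the ratio is nondecreasing, it is at most $\nu_{k+1}/\nu_k$ at time $T_k$. Applying the lemma also at $T_K$, we obtain

$$\tau^{k+1}_{T_k}\le\tau^k_{T_k}\quad(1\le k<K),\qquad \tau_n^K\ge(1-\varepsilon)\tau(\bar g). \tag{A.7}$$

Also, $\tau_t^1\le\omega_1/\nu_1\le\tau(g_1)+g_1/\nu(g_1)\le1+C\sqrt{g_0}$ by Lemmas A.1 and A.2.

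**Step 2: a Lyapunov function.** On each block $[T_{k-1},T_k]$ with $T_{k-1}<n$, define

$$\Pi_k(x)=\frac12\sum_{i=1}^k(\nu_i-\nu_{i-1})\|x-o_{T_{i-1}}\|^2,$$

$$V_t^k=\min_{x\in\mathbb R^d}\Big\{\mu_t^f(x)+\frac{\|\mu_t^c(x)\|^2}{2\tau^k_t}+\Pi_k(x)\Big\}-\frac{\tau_t^k}2 .$$

In this step and the next, abbreviate $\tau=\tau_t^k$ and $\nu=\nu_k$. Let $x^*$ be the minimizer, $\lambda=\mu_t^c(x^*)/\tau$ and $\varphi=\varphi_t(x^*)$.

The minimum is the saddle value of $\mu^f_t(x)+\langle\lambda,\mu_t^c(x)\rangle-\frac\tau2\|\lambda\|^2+\Pi_k(x)$. The inverse of its Hessian in $(x,\lambda)$ is

$$\mathsf H^{-1}=\begin{pmatrix}\Gamma&\Gamma M^\top/\tau\\ M\Gamma/\tau&-\tilde\Gamma\end{pmatrix},\qquad \Gamma=\Big(\nu+\frac{M^\top M}\tau\Big)^{-1},\quad\tilde\Gamma=\Big(\tau+\frac{MM^\top}\nu\Big)^{-1}.$$

A perturbation with gradient $\xi$ has second-order effect $-\frac12\xi^\top\mathsf H^{-1}\xi$ on the saddle value. Here $\xi=d^{-1/2}\big(\ell\langle(1,\lambda),dW\rangle,\ \varphi\,dW^c\big)$. Itô's formula therefore gives

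$$dV^k=\frac{\varphi\langle(1,\lambda),dW\rangle}{\sqrt d}-\frac{1+\|\lambda\|^2}{2}\Big(d\tau+\frac{\ell^\top\Gamma\ell}{d}dt\Big)+\Big(\frac{\varphi^2\operatorname{tr}\tilde\Gamma}{2d}-\frac{\varphi\,\ell^\top\Gamma M^\top\lambda}{\tau d}\Big)dt. \tag{A.8}$$

The middle term is exactly zero by (A.5).

**Step 3: $V^k$ hardly decreases.** By Lemma A.7, $\tau$ is bounded below and $\Psi_t(\zeta_t^k)$ is bounded above on the block. The AM–GM inequality gives

$$\operatorname{tr}\tilde\Gamma\ge\nu m\,e^{-d\Psi_t(\zeta^k_t)/m}\ge d/C.$$

By (A.4), a net argument and the exponential martingale inequality, the coefficient matrix of $\mu_t$ has norm at most $CR\theta$ at all times, with probability at least $1-e^{-d}$. On this event the minimum defining $V^k$ is at most $CR^2\theta^2$, as is seen by taking $x=0$. It is also at least $\frac\tau2\|\lambda\|^2-CR^2\theta^2$. Hence $\|\lambda\|\le CR\theta$.

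Stop the process if any of these bounds fails. By Young's inequality, the last term of (A.8) is at least

$$\big(\varphi^2/C-C\|\ell\|^2\|\lambda\|^2/d^2\big)dt,$$

and its negative part integrates to $\tilde{\mathcal O}(\theta^4/d)=o(1)$. The martingale term has quadratic variation at most $CR^2\theta^2d^{-1}\int\varphi^2dt$. Thus the positive drift dominates $d/(CR^2\theta^2)$ times the quadratic variation. By the exponential martingale inequality,

$$V^k_{T_k}\ge V^k_{T_{k-1}}-\frac{\varepsilon}{10K}, \tag{A.9}$$

except with probability $\exp(-d/(CR^2\theta^2))$.

**Step 4: conclusion.** Work on the intersection of the events above and that of Lemma A.8, and let $x$ be admissible. If $T_0=n$, the claim follows from Lemma A.8, because $Q^*\le0$.

Otherwise, dropping the constraint term gives

$$V^1_{T_0}\ge\mu^f_{T_0}(o_{T_0})-\frac{\|\nabla\mu_{T_0}^f\|^2}{2\nu_1}-\frac{\tau^1_{T_0}}2\ge-\frac12-C\sqrt{g_0\log(1/g_0)}. \tag{A.10}$$

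Here we used Lemma A.8, the bound $\|x-o_{T_0}\|^2\le\log(\bar g/g_0)$, and $\nu_1\ge\sqrt{g_0}/2$.

At each change of block, $\Pi$ increases and $\tau$ does not, so $V$ does not decrease. Let $k$ be the last block with $T_{k-1}<n$. For small $g_0$, (A.9) and (A.10) give $V_n^k\ge-\frac12-\frac\varepsilon4$. Also, (A.7) gives $\tau_n^k\ge(1-\varepsilon)\tau(\bar g)$. Finally,

$$\Pi_k(x)\overset{(1)}{\le}\frac12\sum_{i=1}^K(\nu_i-\nu_{i-1})\log\frac{\bar g}{g_{i-1}}\overset{(2)}{\le}\frac12\int_0^{\bar g}\frac{\nu}{g}\,dg+\frac\varepsilon4\overset{(3)}{=}\frac{1-\tau(\bar g)L(\bar g)}2+\frac\varepsilon4 . \tag{A.11}$$

Here (1) is admissibility, (2) follows from summation by parts on a fine grid, and (3) is Lemma A.1. Evaluating the minimum in $V_n^k$ at $x$, we find that the left side of the claim is at least

$$-\frac12+\frac{(1-\varepsilon)\tau(\bar g)}2-\frac{1-\tau(\bar g)L(\bar g)}2-\frac\varepsilon2\ \ge\ \sqrt{\bar g}\,Q^*(\bar g)-\varepsilon. \qquad∎$$

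### A.4 Proof of Theorem 5.4

Let $\mathcal H$ be the RKHS of $e^{\langle x,x'\rangle}$, the covariance of the components of $H=e^{\|x\|^2/2}F$. In $\mathcal H$, the monomials are orthogonal with $\|x^\gamma\|^2=\gamma!$. Consequently, for $\chi\in\mathcal H$,

$$\chi(x)^2\le e^{\|x\|^2}\|\chi\|^2,\qquad (\partial_v\chi(x))^2\le e^{\|x\|^2}\big(\|v\|^2+\langle v,x\rangle^2\big)\|\chi\|^2,\qquad \sum_i\|\partial_i\chi\|^2\le\deg(\chi)\|\chi\|^2. \tag{A.12}$$

Append a query at the output, and pad to a deterministic number $n$ of linearly independent queries. Gram–Schmidt turns the queries into orthonormal elements $\phi_1,\dots,\phi_n\in\mathcal H$. Each $\phi_t$ is determined before its answer $G_t$, and $G_t\sim\mathcal N(0,I_{m+1})$ is independent of the past. We have

$$F(\hat x)=e^{-\|\hat x\|^2/2}\sum_tG_t\phi_t(\hat x),\qquad e^{-\|\hat x\|^2}\sum_t\phi_t(\hat x)^2=1. \tag{A.13}$$

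**Step 1: localization.** We show that it suffices to treat outputs in $B_R$, with failure probability at most $d^{-7}$.

Let $\pi_t(x)=e^{-\|x\|^2}\sum_{i\le t}\phi_i(x)^2$. After $\phi_t$ is chosen and before $G_t$ is seen, greedily add *centers* until no more can be added. A center is a point with $\pi_t>d^{-4}$ at distance more than $R$ from all earlier centers.

The kernel matrix of $k$ centers has norm at most $1+kd^{-10}$. Summing $\pi_n$ over them gives $kd^{-4}\le n(1+kd^{-10})$. Hence there are at most $2d^6$ centers. By (A.13), $\hat x$ is within distance $R$ of one of them. If the first such center is created at step $t$, then $\pi_{t-1}(\hat x)\le d^{-4}$.

Fix $i$, and condition on the history at the step $t$ at which center $i$ is created. Form $F'$ by replacing $G_1,\dots,G_{t-1}$ with the corresponding terms of an independent copy $(G_j')$. Conditionally, $F'$ has the prior law. The remaining queries have the same answers for $F$ and $F'$, so the rest of the run is a query algorithm for $F'$. By stationarity, the result for $B_R$ applies to the ball around center $i$.

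Whp, the matrices $(G_j)$ and $(G'_j)$ have norm at most $2d$. If $i$ is the first center near $\hat x$, then $\|\bar F(\hat x)\|\le2\sqrt d$ and $\|\bar F(\hat x)-\bar F'(\hat x)\|\le4d^{-3/2}$. The two values of $Q_\rho(\hat x)$ thus differ by $o(1)$. A union bound over $i$ completes the reduction.

By Lemma A.3, we may also round $\hat x$ to a fixed $d^{-1}$-net $\mathcal N\subset B_R$ with $\log|\mathcal N|=\mathcal O(d\log d)$, and query the rounded point. A further union bound over $\mathcal O(dR^2)$ values lets us fix $q$ and restrict to the event $q-d^{-1}<\|\hat x\|^2\le q$.

**Step 2: construction of an affine model.** Fix $\varepsilon\in(0,1)$ and let $D=\lceil\log^2d\rceil$. Let $\tilde\phi_t$ be the truncation of $\phi_t$ to degree $D$, and put

$$\psi_t=(1-\varepsilon)\sqrt{\bar g}\,e^{-q/2}\tilde\phi_t.$$

Given two *hints* $z,z'\in\mathbb C^d$, apply Lemma A.5 to $\ell_t^0=\operatorname{Re}\nabla\psi_t(z)$ to obtain $\ell_t$, and set

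$$\varphi_t(y)=\operatorname{Re}\big[\psi_t(z')+\ell_t^\top(y-z')\big].$$

Define the matrix $\Xi_t$ by $v^\top\Xi_tv=\sum_{i\le t}\|\partial_v\tilde\phi_i\|^2$. Let $U_t$ be spanned by its eigenvectors with eigenvalue above $d\theta^{-5}$. Since $\operatorname{tr}\Xi_t\le nD$ and $n\le2d^2\theta^{-10}$, we have $\dim U_t\le2Dd\theta^{-5}$. Let $o_t$ be the point of $B_R$ nearest to $P_{U_t}\operatorname{Re}z$.

Set $\varphi_t=0$ from the first step at which (A.4) would fail. Add independent Brownian bridges so that $G_t=W_t-W_{t-1}$. If the hints are independent of the run, this is an affine model in the sense of Definition A.6.

**Step 3: good hints.** Condition on the run and write $x=\hat x$. Take $z=x+Z$ and $z'=x+Z'$, where all coordinates of $Z$ and $Z'$ are independent circular complex Gaussians of variance $\theta^3/d$. We show that the following hold with probability at least $1/2$: no $\varphi_t$ is set to zero, $x$ is admissible, and

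$$\sum_t\mathrm{err}_t(x)^2\le\theta^{-3/4},\qquad \mathrm{err}_t(y):=(1-\varepsilon)\sqrt{\bar g}\,e^{-\|y\|^2/2}\phi_t(y)-\varphi_t(y). \tag{A.14}$$

We analyze the sequence before any term is set to zero. Each of the finitely many random estimates below holds with probability at least $0.9$.

By (A.12), $\|\nabla^j\psi_t(x)\|_F^2\le D^j$. The terms of the Taylor expansion of a polynomial $\chi(x+Z)$ are orthogonal in $L^2$, and the $j$-th has second moment $(\theta^3/d)^j\|\nabla^j\chi(x)\|_F^2/j!$. Markov's inequality therefore gives

$$\sum_t\|\ell_t^0-\nabla\psi_t(x)\|^2=\tilde{\mathcal O}(n\theta^3/d)=\tilde{\mathcal O}(d\theta^{-7}). \tag{A.15}$$

By (A.12) and Bessel's inequality, the matrix with rows $\nabla\psi_t(x)$ has norm at most $\sqrt{1+R^2}$. The eigenvalues of $\Sigma_n^0$ thus satisfy $\sqrt{\lambda_i}\le\sqrt{1+R^2}+e_i$, where $\sum_ie_i^2=\tilde{\mathcal O}(d\theta^{-7})$. Lemma A.5 yields

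$$\sum_t\|\ell_t-\nabla\psi_t(x)\|^2=\tilde{\mathcal O}(d\theta^{-4}).$$

The difference $\varphi_t(x)-\psi_t(x)$ is the real part of $(\nabla\psi_t(x)-\ell_t)^\top Z'$ plus the Taylor terms of order at least two. Since $\ell_t$ is independent of $Z'$,

$$\sum_t(\varphi_t(x)-\psi_t(x))^2=\tilde{\mathcal O}\big(\theta^{-1}+n\theta^6/d^2\big)=\tilde{\mathcal O}(\theta^{-1}).$$

The rounding of $q$ contributes $\mathcal O(d^{-2})$ to (A.14). So does the truncation, since $\sum_{j>D}R^{2j}/j!\le d^{-2}$. This proves (A.14). It also gives

$$\sum_t\varphi_t(0)^2\le2\sum_t\varphi_t(x)^2+2R^2\theta^2\le3R^2\theta^2.$$

For admissibility, fix an integer $t$ and put $x'=P_{U_t}x$ and $y=x-x'$. The segment from $x'$ to $x$ lies in $B_{\sqrt q}$. Integrating along it and using (A.12),

$$\sum_{i\le t}\|\nabla\psi_i(x)-\nabla\psi_i(x')\|^2\le D\,y^\top\Xi_ty=\tilde{\mathcal O}(d\theta^{-5}). \tag{A.16}$$

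For a unit vector $v\perp x'$, Bessel's inequality gives

$$\sum_i(\partial_v\psi_i(x'))^2\le(1-\varepsilon)^2\bar g\,e^{\|x'\|^2-q}\le(1-\varepsilon)^2\bar g\,e^{-\|y\|^2}.$$

This bounds the second singular value of the matrix with rows $\nabla\psi_i(x')$. Combining it with (A.15), (A.16), Weyl's inequality and $\Sigma_t\preceq\Sigma_t^0$, we get

$$\sqrt{\Lambda_t}\le(1-\varepsilon)\sqrt{\bar g}\,e^{-\|y\|^2/2}+\tilde{\mathcal O}\big(\sqrt{d\theta^{-5}/j_0}\big).$$

The subspaces $U_t$ do not depend on $Z$. A chi-square tail bound gives $\max_t\|P_{U_t}Z\|=\tilde{\mathcal O}(\theta^{-1})$, so $\|x-o_t\|\le\|y\|+\tilde{\mathcal O}(\theta^{-1})$. Hence

$$\sqrt{\Lambda_t}\le(1-\varepsilon)\sqrt{\bar g}\,e^{-\|x-o_t\|^2/2}+\theta^{-1/2}.$$

This extends to real $t$ because $\Lambda_t\le\Lambda_{\lceil t\rceil}$. It implies $\Lambda_n<\bar g$, so (A.4) holds. It also implies admissibility, since $\theta^{-1/2}\le\varepsilon\sqrt{\Lambda_t}$ whenever $\Lambda_t\ge R^{-6}$.

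**Step 4: change of measure.** Let $\mathbb P'$ be the joint law with the hints of Step 3. Let $\mathbb Q$ be the law with $z=Z$ and $z'=Z'$, so that the hints are independent of the run. The Gaussian density formula gives

$$\mathbb E_{\mathbb Q}(d\mathbb P'/d\mathbb Q)^2\le\exp(4R^2d\theta^{-3}).$$

Let $\mathcal B$ be the event that at least one of the following occurs:

- the conclusion of Lemma A.9 fails;
- $\sup_{B_R}\|\bar F\|>CR$;
- some $y\in\mathcal N$ satisfies $\sum_t\mathrm{err}_t(y)^2\le\theta^{-3/4}$ and $\|d^{-1/2}\sum_tG_t\,\mathrm{err}_t(y)\|>\theta^{-1/4}$.

Under $\mathbb Q$, the sequence $\mathrm{err}_t(y)$ is predictable for each fixed $y$. The exponential martingale inequality and a net of the unit sphere bound the probability of the third event by $|\mathcal N|5^{m+1}e^{-d\theta^{1/4}/8}$. Thus $\mathbb Q(\mathcal B)\le3\exp(-d\theta^{-5/2})$. By the Cauchy–Schwarz inequality,

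$$\mathbb P'(\mathcal B)\le\exp(-d\theta^{-5/2}/4).$$

Suppose the hints are good and $\mathcal B$ does not occur. Then (A.13) gives

$$\|\mu_n(\hat x)-(1-\varepsilon)\sqrt{\bar g}\,\bar F(\hat x)\|\le\theta^{-1/4}.$$

Since $\rho(\bar g)=\sqrt{\bar g}/\tau(\bar g)$, Lemma A.9 now implies

$$(1-\varepsilon)\,Q_{\rho(\bar g)}(\hat x)\ge Q^*(\bar g)-2\varepsilon/\sqrt{\bar g}.$$

This inequality does not involve the hints, which are good with conditional probability at least $1/2$. It therefore fails with probability at most $2\,\mathbb P'(\mathcal B)$. This is smaller than every negative power of $d$, as Step 1 requires. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Corollary 5.5

In this section, constants $C$ depend only on $\alpha$ and $\beta$, and $E=E(\alpha)$. The laws of $F$ and of the noise are invariant under orthogonal maps of $\mathbb R^{m+1}$. Both theorems therefore apply after any such map.

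**Proof of (ii).** Work on the event $\|\bar c(\hat x)-\bar b\|\le\eta$. Theorem 5.4 with $\rho=1$, applied to $(\pm f,c)$, gives $|\bar f(\hat x)|\le C$ whp.

Next choose $\bar g$ with $\tau(\bar g)=\eta$. For any deterministic unit vector $u$, Theorem 5.4 and Lemma A.1 give, whp,

$$\langle u,\bar F(\hat x)\rangle\le E+C\eta+\eta^{-1}\|P_{u^\perp}\bar F(\hat x)\|^2 .$$

Apply this to a finite $\eta$-net of the unit circle in a plane containing $(1,0)$ and $(0,\bar b)$. Let $u$ be the net point nearest to the direction of $(\bar f(\hat x),\bar b)$. Then $\|P_{u^\perp}\bar F(\hat x)\|\le C\eta$, and we conclude that $\|(\bar f(\hat x),\bar b)\|\le E+C\eta$.

**Proof of (i).** Fix a small $\eta>0$. Choose an orthogonal map that sends the target

$$\Big(-\sqrt{E^2-e^\eta\|\bar b\|^2},\ e^{\eta/2}\bar b\Big)$$

to $(-E,0)$. Run Algorithm 1 on the transformed field with $\bar g=g_*-\eta^2$ and $g_0=\eta^6$. By (A.3), for large $K$ the ideal run brings $\bar F(x_K)$ within $C\eta^2$ of the target whp. All points below lie in a ball of radius $R_\eta=C\sqrt{\log(1/\eta)}$.

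*A nearly tangential step.* Return to the original components and let $M=\nabla\bar c(x_K)P_K$. Draw $\gamma\sim\mathcal N(0,I/d)$ and set

$$v=(I+\eta^{-2}M^\top M)^{-1}P_K\gamma,\qquad x^\circ=x_K+\sqrt\eta\,v/\|v\|.$$

Whp, $\|v\|^2\ge(1-\alpha)/2$ and $\|Mv\|\le\eta$. Let $P$ project onto the orthogonal complement of all $K+1$ steps. Lemma A.4 gives

$$e^{\eta/2}(\bar c(x^\circ)-\bar b)=\xi+\mathcal O(\eta^{3/2}),\qquad M':=e^{\eta/2}\nabla\bar c(x^\circ)P=(M+\Delta)P. \tag{A.17}$$

Here $\xi$ is independent of $M'$ and has entries of variance at most $\eta^2/d$. The entries of $\Delta$ have variance $(e^\eta-1)/d$.

*Conditioning of the Jacobian.* Both $MP$ and $M'$ differ from Gaussian matrices by matrices of rank at most $K+1$. Since $\alpha<1$, all but $K+1$ of their singular values exceed $1/C$ whp. We claim that the least singular value of $M'$ is at least $\sqrt\eta/C$ whp.

Condition on everything before $\Delta$, and express the rows in a basis of left singular vectors of $MP$. Since $\|\Delta\|\le C\sqrt\eta$, the first $m-K-1$ rows of $M'$ still have least singular value at least $1/C$. Project the other $K+1$ rows onto the subspace of $\operatorname{range}P$ orthogonal to these, which has dimension $d-m$. They become bounded vectors plus independent Gaussian vectors, so their Gram matrix is whp at least $\frac12(1-\alpha)\eta I$. Splitting $z=(z_1,z_2)$ accordingly,

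$$\|M'^\top z\|\ge\max\big\{\sqrt\eta\|z_2\|/C,\ \|z_1\|/C-C\|z_2\|\big\},$$

which proves the claim.

It follows that the pseudoinverse satisfies $\|M'^+\|_F^2\le Cd$, and hence $\|M'^+\xi\|\le C\eta$ whp. The full Jacobian $J=\nabla\bar c(x^\circ)$ satisfies $JJ^\top\succeq e^{-\eta}M'M'^\top$. Together with (A.17), this gives

$$\|J^+\|\le C\eta^{-1/2},\qquad \|J^+(\bar c(x^\circ)-\bar b)\|\le C\eta. \tag{A.18}$$

As in Section A.2, $\mathcal O(d)$ noisy evaluations reproduce $x^\circ$ and $J$ to accuracy $\eta^3$. So (A.18) holds for the computed point and the estimate $\hat J$, with a larger constant $C_1$.

*Newton correction.* Starting from the computed point $x^{(0)}$, iterate

$$x^{(i+1)}=x^{(i)}-\hat J^+(\hat c^{(i)}-\bar b),$$

where $\hat c^{(i)}$ averages $N_04^i$ noisy evaluations of $\bar c(x^{(i)})$. Put $e_i=\hat J^+(\bar c(x^{(i)})-\bar b)$, and let $n_i$ be the noise in the step. For a large constant $N_0$, whp $\|n_i\|\le C_1\eta2^{-i}/5$ throughout $\mathcal O(\log d)$ iterations.

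Within distance $3C_1\eta$ of $x^{(0)}$, Lemma A.3 gives $\|\hat J^+\|\,\|\nabla\bar c-\hat J\|\le CR_\eta\sqrt\eta\le\frac14$. All steps lie in the row space of $\hat J$, so

$$\|e_{i+1}\|\le\tfrac14\|e_i\|+\tfrac54\|n_i\|.$$

By induction, $\|e_i\|\le C_1\eta2^{-i}$ and the iterates stay in this neighborhood. For small $\eta$, they therefore also stay in $\mathcal X$.

Stop as soon as $CR_\eta\eta2^{-i}\le\varepsilon/\sqrt d$. This costs $\mathcal O(4^i)=\mathcal O(d)$ evaluations. The output satisfies $\|c(\hat x)-b\|\le\varepsilon$ and

$$\bar f(\hat x)\le-\sqrt{E^2-\beta^2}+CR_\eta\eta .$$

*Stationarity.* Let $\kappa=\min_\lambda\|\nabla\bar f(\hat x)+\nabla\bar c(\hat x)^\top\lambda\|$. Consider the query algorithm that also reads the exact Jacobian at $\hat x$. It then moves a distance $\sqrt\eta$ in the direction of steepest descent of $\bar f$ within $\ker\nabla\bar c(\hat x)$.

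By Lemma A.3, the new point has $\|\bar c-\bar b\|\le CR_\eta\eta$ and

$$\bar f\le-\sqrt{E^2-\beta^2}-\kappa\sqrt\eta+CR_\eta\eta.$$

Part (ii) forces $\kappa\le CR_\eta\sqrt\eta$ whp. Since $R_\eta\sqrt\eta\to0$ as $\eta\to0$, taking $\eta$ small proves (i). ∎
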